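\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Phase Transition in the Relaxed Greedy Randomized Kaczmarz Method for Tall Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic iteration count of the relaxed greedy randomized Kaczmarz method of Bai and Wu on consistent systems with a real $m\times n$ Gaussian matrix, where $m=n^{\beta+o(1)}$, $\beta>2$, and the initial error is independent of the matrix. For a fixed relaxation parameter $\theta\in(0,1]$ and a fixed $\varepsilon\in(0,1)$, reducing the squared error by the factor $\varepsilon$ takes
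\[
(1+o(1))\,\frac{n\log(1/\varepsilon)}{2\min\{\theta\log m,\ \log(m/n)\}}
\]
iterations with probability tending to one. Hence the method matches the maximal residual rule to leading order if and only if $\theta\ge1-1/\beta$, and the original greedy randomized Kaczmarz method needs $2(1-1/\beta)$ times as many iterations as that rule. If the mean residual term is omitted from the selection threshold, the same formula holds for all $\beta>3/2$.
\end{abstract}

\section{Introduction}
The subject of this paper is the number of iterations that greedy Kaczmarz methods spend on a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n}.
\end{equation}
The Kaczmarz method \cite{Kac} projects the iterate onto one equation at a time. Agmon \cite{Agm} and Motzkin and Schoenberg \cite{MS} studied the choice of the most violated constraint, and Strohmer and Vershynin \cite{SV} analyzed a random choice. Bai and Wu \cite{BW1} combined the two ideas in the greedy randomized Kaczmarz (GRK) method, which draws a random row among those whose weighted residual passes a threshold. In the relaxed (RGRK) version \cite{BW2}, a parameter $\theta$ sets the threshold. The value $\theta=1/2$ gives the GRK method, and $\theta=1$ gives the maximal weighted residual method \cite{DG}. Li and Zhang \cite{LZ} later proposed a greedy Kaczmarz (GK) method based on the largest residual entry. They reported that the GK method, the GRK method and the RGRK method with $\theta=1$ take nearly equal numbers of iterations on Gaussian and sparse test matrices.

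The available theory does not tell us whether this agreement persists for large systems, or how greedy a rule has to be. On tall Gaussian matrices, the estimates of \cite{BW1,BW2,LZ} give at best about $n\log(1/\varepsilon)$ iterations, as for random selection. Sharper estimates use a Hoffman-type constant or the dynamic range of the residual; see Nutini et al.\ \cite{Nut}, Haddock and Needell \cite{HN}, Haddock and Ma \cite{HM}, and Gower et al.\ \cite{Gow}. The estimate of \cite{Gow} is the closest to our work, and it leads to an iteration bound proportional to $1/\theta$. These are one-step estimates. They do not describe the residuals that the iteration actually produces.

We find the true count for $m=n^{\beta+o(1)}$ with $\beta>2$. It is proportional to $1/\theta$ below the critical value $\theta_c=1-1/\beta$, and independent of $\theta$ above it. Above $\theta_c$ the method regulates itself: its largest squared residual stays at least about $1/\theta$ times the level at which the GK method works, which cancels the factor $\theta$ in the threshold. The main difficulty is that a single extreme residual sets the threshold, so the iterates depend strongly on the very rows that must be followed. We control this dependence by integration by parts and a discrete maximum principle. No independence between the iterates and the matrix is assumed.

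Section \ref{sec2} collects notation, the algorithms and some standard tools. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} relates it to the published experiments and lists the cases that remain open.

\section{Notation and preliminaries}\label{sec2}
We write $A^{(i)}$ for the $i$th row of $A$, $x_\star$ for the solution of \eqref{sys}, and $r_k=b-Ax_k$ for the residual, with entries $r_k^{(i)}$. The norm $\|\cdot\|$ is Euclidean. The next algorithm with $\chi=1$ is the RGRK method. With $\chi=0$, it is the variant whose threshold has no mean residual term.

\begin{algo}\label{alg}
Given $x_0$, $\theta\in(0,1]$ and $\chi\in\{0,1\}$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Call row $i$ \emph{admissible} if
\[
\frac{|r_k^{(i)}|^2}{\|A^{(i)}\|^2}\ge\theta\max_j\frac{|r_k^{(j)}|^2}{\|A^{(j)}\|^2}+\chi(1-\theta)\frac{\|r_k\|^2}{\|A\|_F^2}.
\]
\item Draw an admissible row $i_k$ with probability proportional to $|r_k^{(i_k)}|^2$.
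\item Set $x_{k+1}=x_k+r_k^{(i_k)}(A^{(i_k)})^{\top}/\|A^{(i_k)}\|^2$.
\end{enumerate}
\end{algo}

The GK method uses the same update with a row maximizing $|r_k^{(i)}|$, and breaks ties by the weighted residual.

Throughout, $A$ has independent $N(0,1)$ entries, $b=Ax_\star$, and $x_\star-x_0\neq0$ is independent of $A$. We condition on this vector. We let $n\to\infty$ with $\log m/\log n\to\beta\in(1,\infty)$, fix $\varepsilon\in(0,1)$, and put
\[
L=\log m,\qquad T=\log(1/\varepsilon),\qquad\theta_c=1-1/\beta .
\]
The abbreviation w.h.p.\ means with probability tending to one. The positive constants $c,C$ may depend on the fixed parameters, but not on $n$.

Let $u_i=\sqrt n\,(A^{(i)})^\top/\|A^{(i)}\|$ and $\omega_i=\|A^{(i)}\|^2/n$. We condition on the event $\max_i|\omega_i-1|\le n^{-1/4}$, which holds w.h.p. The pairs $(u_i,\omega_i)$ remain independent, with a common law $\sigma$ under which $u$ is uniform on the sphere of radius $\sqrt n$ and independent of $\omega$. Define
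\[
v_k=\frac{x_\star-x_k}{\|x_\star-x_k\|},\qquad
t_k=\log\frac{\|x_\star-x_0\|^2}{\|x_\star-x_k\|^2},\qquad
z_k(u)=\frac{\ip u{v_k}}{\sqrt{2L}},
\]
and set $z_{i,k}=z_k(u_i)$ and $M_k=\max_i|z_{i,k}|$. We call $t_k$ the \emph{time} of step $k$. The iteration count is $\IT=\min\{k:t_k\ge T\}$, and orthogonality of the projection gives
\begin{equation}\label{time}
e^{-(t_{k+1}-t_k)}=1-2Lz_{i_k,k}^2/n .
\end{equation}

\medskip\noindent\textbf{Facts about the sphere.}
Let $P$ be the orthogonal projector onto a subspace $S$ of dimension $d\le n/2$. The density of $Pu$ is proportional to $(n-\|x\|^2)_+^{(n-d-2)/2}$. For $d\le2$ it is at most $C$ times the standard Gaussian density. Moreover, $\sigma(z_k^2\ge x)$ is of order $m^{-x}/\sqrt L$ for $x$ in a compact subset of $(0,\infty)$. Put $K(u)=(n-\|Pu\|^2)/(n-d)$. For a function $H$ of $Pu$ and any vector $g$, integration by parts gives the Stein identities
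\begin{equation}\label{stein}
\begin{split}
\int\ip gu H\,d\sigma&=\int K\,\partial_{Pg}H\,d\sigma,\\
\int\ip gu^2H\,d\sigma&=\int K\bigl(\|g\|^2H+\ip{Pg}u\,\partial_{Pg}H\bigr)\,d\sigma .
\end{split}
\end{equation}
When $H$ has jumps across hyperplanes, its derivatives are understood as measures.

\medskip\noindent\textbf{Facts about martingales.}
If a martingale $N$ starts at zero and has jumps bounded by $a$, then \cite{Fre,vdG}
\begin{equation}\label{freed}
\Pr\bigl(\sup|N|\ge x,\ \langle N\rangle\le v\bigr)\le2\exp\Bigl(-\frac{x^2}{2v+2ax}\Bigr).
\end{equation}
Also, $\exp\bigl(\int\lambda\,dN-\frac{1+o(1)}2\int\lambda^2d\langle N\rangle\bigr)$ is a supermartingale for predictable $\lambda$ with $a\sup|\lambda|=o(1)$. If a counting process $Z$ has a continuous compensator $\Lambda$, stopping when $\Lambda=y$ gives
\begin{equation}\label{leng}
\Pr(Z\ge x)\le y/x+\Pr(\Lambda\ge y).
\end{equation}

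The following benchmark rests on two standard arguments: the counting bound familiar from sparse regression codes \cite{VST}, and a net bound for Gaussian polytopes \cite{Glu}.

\begin{proposition}\label{bench}
Let $\beta>1$. W.h.p., every sequence of Kaczmarz projections has $\IT\ge(1-o(1))nT/(2\theta_cL)$. The GK method and Algorithm \ref{alg} with $\theta=1$ have $\IT=(1+o(1))nT/(2\theta_cL)$ w.h.p.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)nT/(2\theta_cL)\rfloor$. The vector $x_k-x_0$ lies in the span of $k$ rows. For a fixed set of $k$ rows, the squared distance from $v_0$ to their span has law $\mathrm{Beta}(\frac{n-k}2,\frac k2)$. It is at most $\varepsilon$ with probability at most $e^{-nT/2+o(n)}$. There are $\binom mk\le e^{(1-\eta+o(1))nT/2}$ such sets, which proves the first assertion.

Fix $x\in(0,\theta_c)$. For a given unit vector $v$, the probability that $\max_i\ip{u_i}v^2<2xL$ is at most $\exp(-n^{1+c})$. A $(1/n)$-net of the unit sphere has at most $(3n)^n$ points. Hence $M_k^2\ge x-o(1)$ for all $k$ w.h.p. Both greedy rules select a row with $z_{i_k,k}^2\ge(1-o(1))M_k^2$, and \eqref{time} completes the proof.
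\end{proof}

\section{A phase transition in the RGRK method}\label{sec3}

\begin{theorem}\label{main}
Consider Algorithm \ref{alg} in the Gaussian setting of Section \ref{sec2}, with $\theta\in(0,1]$ and $\varepsilon\in(0,1)$ fixed. Assume that $\chi=1$ and $\beta>2$, or that $\chi=0$ and $\beta>3/2$. Then
\[
\IT\cdot\frac{2\min\{\theta\log m,\ \log(m/n)\}}{n\log(1/\varepsilon)}\longrightarrow1\qquad\text{in probability.}
\]
In particular, the ratio of its iteration count to that of the GK method converges in probability to $\max\{1,\theta_c/\theta\}$.
\end{theorem}

The case $\theta=1$ is Proposition \ref{bench}, so we assume $\theta<1$. We first show that every normalized residual, including the largest, behaves like an Ornstein--Uhlenbeck path at the scale of large deviations. We then compare paths to prove that $M_k^2$ never falls appreciably below $\min\{1,\theta_c/\theta\}$.

\subsection{Exponential budgets and hidden rows}
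Row $i$ is admissible exactly when
\[
z_{i,k}^2\ge\theta M_k^2+\frac{\chi(1-\theta)\mu_k}{2L},\qquad
\mu_k=\frac{\sum_j\omega_j\ip{u_j}{v_k}^2}{\sum_j\omega_j}.
\]
Until the last part of the proof, we assume only $\beta>3/2$ and study the \emph{auxiliary iteration}, whose threshold is
\[
\tau_k=\theta M_k^2+\chi(1-\theta)/(2L).
\]
For $\chi=0$ this is Algorithm \ref{alg} itself.

Give each row a sequence of independent standard exponential variables, called its \emph{budgets}. During step $k$, row $i$ spends its current budget at the rate $w_k(u_i,\omega_i)$, where
\[
w_k=\omega\min\{z_k^2,4\}\,\one\{z_k^2\ge\tau_k\}.
\]
The first row to exhaust its budget is selected and receives its next budget. While $M_k\le2$, memorylessness shows that this gives the correct selection law. Let $s_k$ be the duration of step $k$. We call the accumulated duration the \emph{clock}, to distinguish it from the time $t_k$.

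A row is \emph{revealed} once it is selected or attains $M_k$, and is \emph{hidden} until then. A step is \emph{regular} if it selects a hidden row, and \emph{exceptional} otherwise. Fix $M_->0$ and $\gamma$ with
\[
\theta_c<M_-^2<\min\{1,\theta_c/\theta\},\qquad 0<\gamma<\tfrac18,\qquad 2-\beta<\tfrac12-2\gamma .
\]
We stop as soon as one of the following occurs:
\begin{enumerate}
\item[(S1)] $t_k\ge T$;
\item[(S2)] $M_k\notin[M_-,2]$;
\item[(S3)] the clock reaches $L^{9/8}$;
\item[(S4)] the number of exceptional steps reaches $n^{1/2-\gamma}$.
\end{enumerate}
An interrupted step is counted with its partial duration. All sums over steps refer to the stopped process. Each completed step advances the time by between $cL/n$ and $CL/n$, so there are at most $Cn/L$ steps. Our aim is to show that (S1) is the cause of stopping w.h.p.

The \emph{history} consists of the revealed pairs $(u_i,\omega_i)$, the selected and maximizing indices, and the durations. A history constrains each hidden row separately: the row has stayed below the maximum and has not exhausted its first budget. Thus, at clock $s$ during step $k$, the hidden rows are conditionally independent, with density relative to $\sigma$ proportional to
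\[
F_s=\prod_{q\le k}e^{-s_qw_q}\,\one\{|z_q|<M_q\},
\]
where $s_k$ stands for the elapsed part of step $k$. If $m_s$ rows are hidden, regular selections have the intensity measure
\begin{equation}\label{intens}
m_s\,w_kF_s\,d\sigma\Big/\int F_s\,d\sigma .
\end{equation}
We shall also \emph{tag} a row $i$, by adding that row and all its budgets to the history at the outset. Formula \eqref{intens} then holds for the other rows, with $m_s$ reduced by at most one.

Let $S_k=\operatorname{span}(v_0,\dots,v_k)$, with projector $P_k$ and corresponding weight $K_k$ in \eqref{stein}. Put
\[
\ell=L^{-7/8},\qquad\mathcal N_k=\{q<k:t_k-t_q\le\ell\},\qquad\pi_k=m^{-\tau_k},\qquad
\psi_k=\frac{e^{t_k/2}z_k}{1-2Lz_k^2/n}.
\]

\begin{lemma}\label{geom}
W.h.p., the following statements hold until stopping.
\begin{enumerate}
\item[(i)] For $q<k$, we have $\|v_k-v_q\|\le C(t_k-t_q)^{1/2}+n^{-\gamma/2}$. If $t_k-t_q\ge\ell$, then $|\ip{v_k}{v_q}|\le1-c\ell$.
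\item[(ii)] Every duration satisfies $s_k\le\sqrt L$.
\item[(iii)] The number of regular steps, and the sum of $\psi_k(u_{i_k})^2$ over these steps, stay within $n^{2/3}$ of their compensators.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $v_0^\perp$. W.h.p., all vectors $y$ with at most $Cn/L$ nonzero entries satisfy
\[
c\|y\|\le n^{-1/2}\Bigl\|\Pi\sum_jy_ju_j\Bigr\|\le n^{-1/2}\Bigl\|\sum_jy_ju_j\Bigr\|\le C'\|y\|.
\]
Indeed, there are $e^{O(n)}$ supports, each with a net of size $e^{o(n)}$. For Gaussian rows and fixed $y$, the chi-square tails beat this count when $c$ is small and $C'$ is large.

Scale the errors $e_k=x_\star-x_k$ so that $\|e_0\|=1$. Step $p$ subtracts $a_pu_{i_p}/\sqrt n$ from the error, where $a_p^2=e^{-t_p}-e^{-t_{p+1}}$. Regular steps use distinct rows, and the sum of $|a_p|$ over exceptional steps is $o(n^{-\gamma/2})$. The upper inequality, applied to $e_q-e_k$, gives the first part of (i). The lower inequality gives $\|e_k-\lambda e_q\|\ge c(t_k-t_q)^{1/2}-n^{-\gamma/2}$ for $|\lambda|\le1$, and hence the second part.

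At most $L^{9/8}$ steps last longer than one clock unit. The maximizing row spends at rate at least $c$, so each of these steps lasts beyond $\sqrt L$ with conditional probability at most $e^{-c(\sqrt L-1)}$. This proves (ii). Statement (iii) follows from Doob's inequality, since there are at most $n$ bounded jumps.
\end{proof}

From now on, we also stop when one of (i)--(iii) is about to fail. These conditions depend only on the history, and the additional rule takes effect with probability $o(1)$.

\subsection{The bias of the selected row}
We write $\partial_q$ for differentiation in the variable $z_q$.

\begin{lemma}\label{mass}
Let $G_k=\exp\bigl(-\sum_{q\in\mathcal N_k}s_qw_q\one\{z_q>0\}\bigr)$. Until stopping,
\begin{gather}
\int(1-F_s)\,d\sigma\le\frac{Cn}m,\qquad\sum_ks_k\pi_k\le\frac{L^Cn}m,\label{mass1}\\
\sum_{q\in\mathcal N_k}\int K_k|\partial_qG_k|\,d\sigma\le\frac{C\ell n}m.\label{mass2}
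\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal W=\{u:\max_q|z_q(u)|\ge M_-\}$. Divide $[0,T]$ into intervals of length $n^{-a}$, where $0<a\le\gamma$. By Lemma \ref{geom}(i), the values $z_q(u)$ within each interval differ by at most $n^{-a/4}$, except on a set of superpolynomially small measure. Since $M_-^2>\theta_c$, a small $a$ gives
\begin{equation}\label{wall}
\sigma(\mathcal W)\le n^am^{-M_-^2+o(1)}\le n^{1-c}/m .
\end{equation}
Outside $\mathcal W$, the function $F_s$ decreases at the rate $w_kF_s$. By \eqref{intens} and Lemma \ref{geom}(iii), over any $k'$ consecutive steps,
\begin{equation}\label{loss}
\iint w_kF_s\,d\sigma\,ds\le C(k'+n^{2/3})/m .
\end{equation}
This proves the first bound in \eqref{mass1}. Since $w_k\ge c$ on $\{z_k^2\ge\tau_k\}$, we have
\[
c\pi_k/\sqrt L\le C\int w_kF_s\,d\sigma+\int(1-F_s)\,d\sigma.
\]
Integration over the clock proves the second bound.

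Next we bound the overlap of the admissible regions of steps $q<k$. For a correlation $\rho$, the Gaussian exponent $(x^2-2\rho xy+y^2)/(2-2\rho^2)$ is at least $(x^2+y^2)/(2+2|\rho|)$. When $\rho xy\le0$, it is at least $(x^2+y^2)/(2-2\rho^2)$. Suppose that $z^2,z'^2\ge c$, and that $q\notin\mathcal N_k$ or $zz'<0$. By Lemma \ref{geom}(i), the density of $(z_q,z_k)$ at $(z,z')$ is then at most
\begin{equation}\label{two}
L^Ce^{-cL^{1/8}}m^{-(z^2+z'^2)/2}.
\end{equation}
By Cauchy--Schwarz and \eqref{mass1},
\begin{equation}\label{far}
L^Ce^{-cL^{1/8}}\sum_{q,k}s_qs_k\sqrt{\pi_q\pi_k}\le L^{-2}n/m .
\end{equation}

Let $G'$ be the product of $e^{-s_qw_q}$ over $q<k$ with $t_k-t_q\le2\ell$, and let $G''$ be the product over the earlier steps. Then
\[
1-G_k\le G''(1-G')+(1-G'')(1-G_k).
\]
Bound the integral of the first term by \eqref{wall} and \eqref{loss}, and that of the second by \eqref{two} and \eqref{far}. This gives $\int(1-G_k)\,d\sigma\le C\ell n/(Lm)$.

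Finally, we use an elementary surface area bound in the spirit of \cite{Naz}. Let $H\in[0,1]$ be nonincreasing in each of its variables $z_q$, $q\in Q$. Suppose that a unit vector $v\in S_k$ satisfies $\ip v{v_q}\ge1/2$ for all $q\in Q$. Applying \eqref{stein} to $1-H$ with $g=v$, and splitting at $\ip uv=2\sqrt{2L}$, gives
\begin{equation}\label{surf}
\sum_{q\in Q}\int K_k|\partial_qH|\,d\sigma\le CL\int(1-H)\,d\sigma+m^{-2}.
\end{equation}
The choice $H=G_k$, $v=v_k$ proves \eqref{mass2}.
\end{proof}

Put $y_{i,k}=e^{t_k/2}z_{i,k}$ and $g_{i,k}=u_i-\ip{u_i}{v_k}v_k$. The Kaczmarz update becomes
\begin{equation}\label{incr}
y_{i,k+1}-y_{i,k}=-\psi_k(u_{i_k})\ip{g_{i,k}}{u_{i_k}}/n .
\end{equation}
The next lemma shows that, up to a negligible part, the bias of this increment pulls a residual toward its own recent values.

\begin{lemma}\label{drift}
Tag row $i$, and let $g_k=g_{i,k}$ or $g_k=P_kg_{i,k}$. Consider the jumps $-\psi_k(u)\ip{g_k}u/n$ at regular selections of rows other than $i$. For both choices of $g_k$, their compensator over step $k$ is
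\[
\sum_{q<k}(c_{k,q}+c'_{k,q})\bigl(z_{i,q}-\ip{v_q}{v_k}z_{i,k}\bigr).
\]
Here $c_{k,q}\ge0$, $c_{k,q}=0$ for $q\notin\mathcal N_k$, and
\begin{equation}\label{kern}
\sum_qc_{k,q}\le C\ell s_k,\qquad
\sum_{(q,k):\,q\le p<k}c_{k,q}\le C\ell\ \text{ for every }p,\qquad
\sum_{k,q}|c'_{k,q}|=o(1).
\end{equation}
The compensator of their squares over the steps $p\le k<p'$ is at most
\begin{equation}\label{var}
(1+o(1))\,\frac{\max_k\|g_k\|^2}n\cdot\frac{e^{t_{p'}}-e^{t_p}}{2L}+n^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $z_q$ in the direction $g_k$ is $z_{i,q}-\ip{v_q}{v_k}z_{i,k}$. It is bounded by $4$ and vanishes for $q=k$. Hence \eqref{stein} and \eqref{intens} give the stated formula, with total coefficient
\[
\int_{\text{step }k}\frac{m_s}{n\int F_s\,d\sigma}\int K_k\psi_kw_k\,(-\partial_qF_s)\,d\sigma\,ds .
\]
The fraction is at most $2m/n$. Let $c_{k,q}$ be the part in which $q\in\mathcal N_k$, $z_qz_k>0$, and the derivative falls on $e^{-s_qw_q}$. This factor is nonincreasing in $|z_q|$, and $\psi_k$ has the sign of $z_k$. Thus $c_{k,q}\ge0$. The symmetry $u\mapsto-u$ and \eqref{mass2} give the first bound in \eqref{kern}.

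In the second bound, only indices $q\in\mathcal N_{p+1}$ occur. Keep the factor of $F_s$ that describes survival since the start of step $p+1$. For each $(u,\omega)$, the clock integral of $w_k$ times this factor is at most one. Since $K_k\le2K_{p+1}$, the bound follows from \eqref{mass2} at step $p+1$.

There are two kinds of terms in $c'_{k,q}$. If the derivative falls on an exponential factor, then $q\notin\mathcal N_k$ or $z_qz_k<0$. The absolute value of this derivative is at most $Cs_q$ times the sum of the unit masses at $\pm\sqrt{\tau_q}$ and Lebesgue measure on $\{z^2\ge\tau_q\}$. These terms total $o(1)$ by \eqref{two} and \eqref{far}. Otherwise the derivative falls on an indicator. Divide the indicators $\one\{\pm z_q<M_q\}$ into a bounded number of groups, by sign and time, so that the directions within a group have inner products at least $1/2$. Apply \eqref{surf} to the product in each group. By \eqref{wall} and (S3), these terms total at most $L^Cn^{-c}$.

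For the squares, use the second identity in \eqref{stein}. Its first term gives the main part of \eqref{var}, by Lemma \ref{geom}(iii), the bound $K_k\le1+o(1)$, and
\[
\psi_k(u_{i_k})^2/n=(1+o(1))(e^{t_{k+1}}-e^{t_k})/(2L).
\]
In the second term we may assume $|\ip{P_kg_k}u|\le L\sqrt n$, because the complement has conditional measure at most $e^{-cL^2}$ given any $z_q\in[-2,2]$. The derivative bounds just proved then show that this term totals at most $L^Cn^{-1/2}$.
\end{proof}

\subsection{The paths of the residuals}
For an absolutely continuous function $f$ on $[0,t]$, define
\begin{equation}\label{action}
I(f)=f(0)^2+\int_0^t(f'+f/2)^2=\frac{f(0)^2+f(t)^2}2+\int_0^t\bigl(f'^2+f^2/4\bigr).
\end{equation}
With $y(e^t)=e^{t/2}f(t)$, this equals $y(1)^2+\int y'^2$. Cauchy--Schwarz gives
\begin{equation}\label{holder}
\sup f^2\le I(f),\qquad|f(t')-f(t'')|^2\le I(f)\,|t'-t''| .
\end{equation}
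We extend $f$ to the right by a multiple of $e^{-t/2}$ when needed, which leaves $I(f)$ unchanged.

\begin{lemma}\label{paths}
Fix a sufficiently small $\delta>0$. W.h.p.\ there are numbers $I_i,B_i\ge0$ with the following properties, up to and including the final iterate.
\begin{enumerate}
\item[(a)] For all $x\ge0$, at most $m^{1-x+\delta}$ rows have $I_i+B_i\ge x$. In particular, $I_i+B_i\le1+\delta$. Row $i$ is selected at most $C$ times, and each budget it uses is at most $B_iL$.
\item[(b)] For every $i,k$ there is a function $f$ on $[0,t_k]$ with $I(f)\le I_i$, such that $|z_{i,q}-f(t_q)|\le\delta$ for all $q\le k$ after the last selection of $i$ before step $k$, and $f(t_q)=0$ for the earlier $q$. If there is no such selection, the approximation holds for all $q\le k$.
\item[(c)] For all $x\ge0$, at most $nm^{-x+\delta}$ rows reach $z_{i,k}^2\ge x$ after having been selected.
\item[(d)] Whenever $B\ge0$ and $I(f)+B\le1-\delta$, some row $j$ has first budget greater than $BL$ and satisfies $|z_{j,k}-f(t_k)|\le\delta$ until its first selection.
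\end{enumerate}
\end{lemma}

We call the function in (b) the \emph{path} of row $i$, and say that the row in (d) \emph{follows} $f$.

\begin{proof}
Let $N_i$ and $N_i'$ be the compensated sums of the jumps in Lemma \ref{drift}, for $g_k=g_{i,k}$ and $g_k=P_kg_{i,k}$ respectively. Write $N_{i,k}$ for the value of $N_i$ at the start of step $k$. We discard jumps with $|\ip{g_k}u|>L\sqrt n$. By \eqref{intens}, their total intensity is at most $e^{-cL^2}$. So none occurs w.h.p., and the compensators change negligibly. The remaining jumps are bounded by $CL/\sqrt n$. By \eqref{freed}, \eqref{var} and a union bound, w.h.p.
\begin{equation}\label{mod}
|N_{i,k}-N_{i,q}|\le C\max\{t_k-t_q,\ell\}^{1/2}\qquad\text{for all $i$ and }q<k.
\end{equation}

\emph{Removing the bias.} W.h.p., $|\ip{u_i}{u_j}|\le C\sqrt{nL}$ for all $i\ne j$. Hence the exceptional steps that do not select $i$ change $y_i$ by $o(1)$ in total. For $q\in\mathcal N_k$, Lemma \ref{geom}(i) gives
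\[
z_{i,q}-\ip{v_q}{v_k}z_{i,k}=e^{-t_k/2}(y_{i,q}-y_{i,k})+O(\ell).
\]
Suppose that $i$ is selected at step $p$, so that $y_{i,p+1}=0$. Until its next selection, put $D_k=y_{i,k}-(N_{i,k}-N_{i,p+1})$. By \eqref{incr} and Lemma \ref{drift},
\[
D_{k+1}=D_k+\sum_{p<q<k}e^{-t_k/2}c_{k,q}(D_q-D_k)+E_k ,
\]
where \eqref{kern} and \eqref{mod} give
\[
\sum_k|E_k|\le C\ell^{1/2}\cdot\ell L^{9/8}+C\ell+o(1)=o(1).
\]
The term $C\ell$ accounts for the indices $q\le p$. Since $\sum_qc_{k,q}\le C\ell\sqrt L<1$, the number $D_{k+1}-E_k$ is a convex combination of $D_{p+1},\dots,D_k$. Therefore $\max|D_k|\le\sum|E_k|$. The same argument applies before the first selection. Uniformly in $i$ and $k$, we obtain
\begin{equation}\label{free}
y_{i,k}=\begin{cases}y_{i,0}+N_{i,k}+o(1)&\text{until the first selection of $i$},\\
N_{i,k}-N_{i,p+1}+o(1)&\text{if $i$ was last selected at step }p<k.\end{cases}
\end{equation}

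\emph{Statements (a) and (b).} Take a time grid of fixed mesh $h$ on $[0,T+1]$. At each grid point, record $y_{i,0}+N_i$ at the first iterate that reaches it, freezing $N_i$ after stopping. Interpolate these values linearly in $e^t$ and multiply by $e^{-t/2}$. Call the result $f_i$, and put $I_i=I(f_i)$. By \eqref{mod}, the interpolation error is at most $C\sqrt h$, which we make less than $\delta/3$. Let $B_iL$ be the largest of the first $\lceil L\rceil$ budgets of row $i$.

Let $\Delta_a$ be the increase of $e^t$ over grid cell $a$. Use \eqref{var} and the exponential supermartingale with coefficient $2Lx_a/\Delta_a$ on that cell. For bounded $(x_a)$, the probability that all increments of $N_i$ lie within $1/L$ of the numbers $x_a$ is at most $m^{-\sum x_a^2/\Delta_a+o(1)}$. This bound holds conditionally on $u_i$ and its budgets. The variables $y_{i,0}^2$ and $B_i$ are independent, and each exceeds $x$ with probability at most $m^{-x+o(1)}$. Summing over a number of boxes polynomial in $L$ gives
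\[
\Pr\bigl(I_i+B_i\ge x,\ \eqref{mod}\text{ holds}\bigr)\le m^{-x+o(1)} .
\]
Markov's inequality at finitely many values of $x$ proves the count in (a).

Before the first selection, (b) holds with $f=f_i$ by \eqref{free}. After a selection at step $p$, take $f=0$ up to time $t_{p+1}$, and $f(t)=f_i(t)-e^{-(t-t_{p+1})/2}f_i(t_{p+1})$ thereafter. The first form of \eqref{action} gives $I(f)\le I_i$. By \eqref{holder}, a selected row needs time at least $c$ to become admissible again. This proves the rest of (a).

\emph{Statement (c).} Condition on the selection of $i$ at step $p$. Up to a grid time $t$, the subsequent predictable variation of $N_i$ is at most $(1+o(1))e^t/(2L)$. Apply \eqref{freed} at each point of a sufficiently fine grid. For bounded $x$, the probability that $e^{-t_k}(N_{i,k}-N_{i,p+1})^2$ ever reaches $x-o(1)$ is at most $m^{-x+\delta/4}$. There are at most $n$ selections. Thus \eqref{free} and Markov's inequality at finitely many $x$ prove (c).

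\emph{Statement (d).} We generate $A$ in a different order, by the usual sequential conditioning; compare \cite{Bol}. Disclose all the $\omega_i$ and all budgets first. At step $k$, disclose $P_ku_i$ for every $i$. These data determine $i_k$ and $t_{k+1}$. By induction, the components $u_i-P_ku_i$ of the unselected rows are conditionally independent and uniform on spheres in $S_k^\perp$. Denote their radii by $R_i$.

If $j=i_k$ is selected for the first time, define the unit vector $d_k$ by $u_j-P_ku_j=-\operatorname{sign}(z_{j,k})R_jd_k$. Generate the new coordinate of each other unselected row as
\begin{equation}\label{fresh}
\ip{u_i}{d_k}=\frac{R_i\xi}{\sqrt{\xi^2+\Xi}},\qquad
\xi=\frac{W_i(e^{t_{k+1}})-W_i(e^{t_k})}{\sqrt{e^{t_{k+1}}-e^{t_k}}}.
\end{equation}
Here the $W_i$ are independent Brownian motions, independent of the budgets, and $\Xi$ is a fresh chi-square variable with $\dim S_k^\perp-1$ degrees of freedom. Generate $\ip{u_i}{v_0}$ from $W_i(1)$ in the same way.

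W.h.p., every $\xi^2$ is $O(L)$, every $\Xi$ is $n(1+O(1/L))$, and the sum of $\xi^2$ for each row is $O(n/L)$. Hence $\|P_ku_i\|^2=O(n/L)$ until row $i$ is selected. By \eqref{var} and \eqref{freed}, $N_i'=o(1)$ during this period, uniformly in $i$. The processes $N_i$ and $N_i'$ have the same compensator. At a regular step, the jump of $N_i-N_i'$ is
\[
\frac{|\psi_k(u_j)|R_j\ip{u_i}{d_k}}n=\bigl(1+O(1/L)\bigr)\frac{W_i(e^{t_{k+1}})-W_i(e^{t_k})}{\sqrt{2L}} .
\]
The error factor is even in $\xi$. The errors, truncated at the preceding bounds, are therefore martingale differences with total variance $O(L^{-3})$. Their sum is uniformly $o(1)$ by \eqref{freed}. The Brownian increments over exceptional steps also total $o(1)$. By \eqref{free}, until the first selection of $i$,
\[
z_{i,k}=e^{-t_k/2}W_i(e^{t_k})/\sqrt{2L}+o(1).
\]
By Schilder's theorem \cite{DZ}, the function $e^{-t/2}W_i(e^t)/\sqrt{2L}$ lies in any fixed uniform neighborhood of $f$ on $[0,T+1]$ with probability at least $m^{-I(f)-o(1)}$. Independently, the first budget exceeds $BL$ with probability $m^{-B}$. These events are independent across rows, so a suitable row exists w.h.p.\ whenever $I(f)+B<1$. Compactness of $\{I\le1\}$ reduces (d) to finitely many such pairs.
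\end{proof}

\subsection{The largest residual regulates itself}

\begin{lemma}\label{nostop}
W.h.p., none of \textup{(S2)--(S4)} occurs, and $M_k\le1+o(1)$ throughout.
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{paths}. The constants below do not depend on $\delta$, which is chosen last. By (a), (b) and \eqref{holder},
\begin{equation}\label{up}
M_k\le1+2\delta,\qquad M_k\le M_q+\sqrt{2(t_k-t_q)}+2\delta\quad(q<k).
\end{equation}
This gives the upper bound on $M_k$.

\emph{Step 1: the total clock is at most $CL$.} Choose $\eta>0$ so small that $\sqrt\theta(M+\eta)<M-3\eta$ for all $M\ge M_-$. Choose $h$ with $\sqrt{2h}\le\eta/2$, and let $\delta\le\eta/4$. Divide the steps into consecutive blocks. A block starting at $p$ continues while $t_k\le t_p+h$ and $M_k\ge M_p-\eta$. At most $C/h$ blocks end because of the time condition. Between two such blocks, at most $2/\eta$ blocks end because the maximum falls. So the number of blocks is bounded.

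Within a block, $M_k\le M_p+\eta$ by \eqref{up}. Consider the row that attains the maximum at its last step. By (b) and \eqref{holder}, this row has $|z|\ge M_p-2\eta$ throughout the block and is not selected before the last step. It is thus admissible throughout, and spends a single budget at rate at least $c$. By (a), the block lasts at most $CL$ on the clock. This excludes (S3).

\emph{Step 2: $M_k$ does not fall below $M_-$.} Fix $M_+>M_-$ with $M_+^2<\min\{1,\theta_c/\theta\}$, and $\lambda<1$ with $\lambda M_+>M_-$. Statement (d), applied to $xe^{-t/2}$ with $M_+<x<1$, gives $M_0\ge M_+$. Suppose that $M_k<M_-$, and let $p<k$ be the last step with $M_p\ge M_+$. For $p<q<k$ we have $\tau_q\le\theta_c-c$, and so $\pi_q\ge n^{1+c}/m$. By \eqref{mass1} and Lemma \ref{geom}(ii),
\begin{equation}\label{idle}
\sum_{p\le q<k}s_q=o(L).
\end{equation}

Let row $i$ attain $M_p$, and let $f$ be its path on $[0,t_p]$. Put
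\[
\underline f(t)=\min_{t\le t'\le t_p}|f(t')|\quad(0\le t\le t_p),\qquad
\underline f(t)=\underline f(0)e^{t/2}\quad(t<0).
\]
This function is nondecreasing. On $[0,t_p]$ it satisfies $\underline f\le|f|$ and $|\underline f'|\le|f'|$, so $I(\underline f)\le I_i$ by the second form of \eqref{action}. Now lower and delay it:
\[
\varphi(t)=\lambda\underline f(t-t_k+t_p),\qquad0\le t\le t_k .
\]
The first form of \eqref{action} shows that the delay costs nothing. With \eqref{holder}, this gives
\[
I(\varphi)=\lambda^2I(\underline f)\le I_i-2a,\qquad a=(1-\lambda^2)M_-^2/2 .
\]
By (a) and (d), some row $j$ follows $\varphi$ and has first budget greater than $(B_i+a)L$.

For $q<p$ we have $\varphi(t_q)\le\lambda|f(t_q)|$. If $j$ is still unselected and is admissible at step $q$, then $|f(t_q)|\ge c$. Hence $q$ comes after the last selection of $i$ before step $p$, and for small $\delta$,
\[
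|z_{j,q}|\le\lambda|f(t_q)|+\delta\le|z_{i,q}|.
\]
So $j$ spends at most $(1+o(1))B_iL$ before step $p$. By \eqref{idle}, it is still unselected at step $k$. But then $|z_{j,k}|\ge\lambda(M_+-\delta)-\delta>M_-$, a contradiction. This excludes (S2).

\emph{Step 3: the clock does not concentrate at one high threshold.} Fix $\sqrt{\theta_c}<x_1<x_2<M_-$. For an interval $J\subset[x_2,\infty)$, put $X(J)=L^{-1}\sum_{q:\sqrt{\tau_q}\in J}s_q$. We claim that
\begin{equation}\label{band}
X(J)\le C(|J|+\delta).
\end{equation}
A row selected at a step with $\tau_q\ge x_1^2$ has $I_i\ge(x_1-\delta)^2$. By (a), there are at most $n^{1-c}$ such steps, and together they take time $o(1)$. By \eqref{up}, $\sqrt{\tau_q}$ cannot rise from below $x_1$ to $x_2$ in that time. Thus every step counted in $X(J)$ has $t_q=o(1)$.

By Step 1, we may assume that $\zeta=|J|+\delta$ is small. Let $p$ and $k$ be the first and last steps counted in $X(J)$, and let row $i$ attain $x=M_k$. By (b), it has not been selected before step $k$, and $\bigl||z_{i,q}|-x\bigr|\le3\delta$ for all $q\le k$. It is admissible at every step counted in $X(J)$. Its spending before step $p$ is therefore at most $(B_i-cX(J))L$.

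Put $x'=x+|J|/\sqrt\theta+2\delta$ and $J'=[x-3\delta,x'+2\delta]$. Since $M_p\le x+|J|/\sqrt\theta+o(1)$, any row following $x'e^{-t/2}$ must be selected before step $p$. Its spending rate exceeds that of $i$ by at most $C\zeta$ when $\sqrt{\tau_q}\notin J'$, and by at most $C$ otherwise. By Step 1, its first budget is at most $BL$, where
\[
B=B_i-cX(J)+C\bigl(\zeta+X(J')\bigr).
\]
Statement (d) now forces $x'^2+B>1-\delta$, whereas (a) gives $(x-\delta)^2+B_i\le1+\delta$. Subtracting yields
\[
X(J)\le C\bigl(\zeta+X(J')\bigr).
\]
The interval $J'$ has length at most $C\zeta$. Since $\theta<1$, its left endpoint exceeds that of $J$ by a positive constant. After a bounded number of repetitions the interval lies above every threshold, and \eqref{band} follows.

\emph{Step 4: few rows attain the maximum.} Put $\alpha=1/(8\beta)$. Suppose that a row $i$, not previously selected, attains $M_k$ and has $I_i+B_i<1-\alpha$. Let $f$ be its path, with the sign changed if necessary so that $f(t_k)>0$. For a small constant $h$, put
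\[
\varphi(t)=(1-h^2)f(t)+(h-t_k+t)_+,\qquad0\le t\le t_k,
\]
and take $\delta$ much smaller than $h^2$. Since $I^{1/2}$ is a norm, $I(\varphi)\le I_i+C\sqrt h$. By (d), some row $j$ follows $\varphi$ with first budget greater than $(B_i+\alpha/2)L$.

Before time $t_k-h$, we have $|z_{j,q}|\le|z_{i,q}|$ whenever $j$ is admissible. After that time, both values lie within $C\sqrt h$ of $M_k$, and hence above $x_2$. By Step 1 and \eqref{band}, row $j$ spends at most $(B_i+C\sqrt h)L$ before step $k$. For small $h$ it is therefore unselected, and
\[
|z_{j,k}|\ge(1-h^2)(M_k-\delta)+h-\delta>M_k .
\]
This contradiction and (a) show that at most $m^{\alpha+\delta}\le n^{1/4}$ rows attain the maximum before their first selection.

Every other exceptional step is a repeated selection. Given $A$ and the past, a row is selected at its spending rate. By (c) and \eqref{mass1}, the compensator of the number of repeated selections is at most
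\begin{equation}\label{repeat}
Cnm^\delta\sum_ks_k\pi_k\le L^Cn^2m^{\delta-1}\le n^{1/2-2\gamma}
\end{equation}
for small $\delta$. Inequality \eqref{leng} now excludes (S4).
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider first the auxiliary iteration. By Lemma \ref{nostop}, every selected row has $z^2\ge\theta M_-^2$ w.h.p. Thus \eqref{time} gives $\IT\le nT/(2\theta M_-^2L)+1$. Letting $M_-^2$ approach $\min\{1,\theta_c/\theta\}$ proves the required upper bound.

Proposition \ref{bench} gives $\IT\ge(1-o(1))nT/(2\theta_cL)$. For the other lower bound, fix $\delta>0$. By \eqref{intens} and \eqref{mass1}, the regular steps with $z_{i_k,k}^2>\tau_k+\delta$ have compensator at most $L^Cnm^{-\delta}$. These steps and the exceptional ones number $o(n/L)$ w.h.p., so they take time $o(1)$. All other steps have $z_{i_k,k}^2\le\theta+\delta+o(1)$. Hence $\IT\ge(1-o(1))nT/(2\theta L)$. This proves the formula for the auxiliary iteration, and thus the theorem for $\chi=0$.

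Now let $\chi=1$ and $\beta>2$. We couple Algorithm \ref{alg} with the auxiliary iteration. Along the latter, the revealed rows contribute $O(nL/m)$ to $\mu_k-1$. Given the history, the terms $\omega_j(\ip{u_j}{v_k}^2-1)$ of the hidden rows are independent and bounded by $CL$. By \eqref{mass1}, they have mean $O(nL/m)$. Hoeffding's inequality gives, w.h.p.\ for all steps,
\[
|\mu_k-1|\le C\bigl(nL/m+L^2/\sqrt m\bigr)\le\Delta:=n^{-1-c}.
\]
Call row $i$ \emph{borderline} if $|z_{i,k}^2-\tau_k|\le\Delta$, and let $n_k$ be the number of such rows. The two iterations can disagree only on the admissibility of borderline rows. Given $A$, couple their exponential clocks on the rows admissible for both. They then separate at rate at most $Cn_k$. By \eqref{leng}, it suffices to prove that $\sum_ks_kn_k\to0$ in probability.

The conditional density of the hidden rows and \eqref{mass1} bound their expected contribution by $L^Cn\Delta=o(1)$. By Lemma \ref{paths}(c), previously selected rows contribute at most $L^Cn^2m^{\delta-1}=o(1)$ w.h.p. The same bound in \eqref{repeat} shows that, w.h.p., no row is selected twice.

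The current maximizing row is not borderline. It remains to treat the unselected rows that attained an earlier maximum. We may restrict to steps at which there are at most $n^{1/4}$ of them, and at which the preceding step was a first selection with all radii in \eqref{fresh} at least $\sqrt{n/2}$. For such a row $i$, let $\tau_k^i$ and $\Lambda_k^i$ be the threshold and the total spending rate computed from the other rows alone. Let $\Lambda_k$ be the actual total rate. Since $\tau_k^i\le\tau_k$, we have $1+\Lambda_k^i\ge c(1+\Lambda_k)$. If $i$ is borderline, then $\tau_k^i=\tau_k$ and $1/\Lambda_k\le C/(1+\Lambda_k^i)$.

By \eqref{incr} and \eqref{fresh}, the density of $z_{i,k}$, given the preceding step and the new coordinates of the other rows, is at most $C\sqrt n$. Also, a full step has conditional mean duration $1/\Lambda_k$. The expected contribution of these rows is therefore at most
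\[
Cn^{1/4}\sqrt n\,\Delta\;\mathbb E\sum_k\frac1{1+\Lambda_k}\le Cn^{3/4}\Delta\,(L^{9/8}+C)=o(1).
\]
Thus the two iterations agree until time $T$ w.h.p. The comparison with the GK method follows from Proposition \ref{bench}.
\end{proof}

\begin{remark}
Let $\sigma_\infty^2=\min_{\|v\|=1}\max_i\ip{u_i}v^2/n$. The Hoffman-type analysis \cite{Gow} gives the RGRK method the convergence factor
\[
1-\theta\sigma_\infty^2-(1-\theta)\lambda_{\min}(A^\top A)/\|A\|_F^2 .
\]
Proposition \ref{bench} and its proof imply $\sigma_\infty^2=(2+o(1))\theta_cL/n$. This factor therefore yields about $nT/(2\theta\theta_cL)$ iterations. Theorem \ref{main} replaces the product $\theta\theta_c$ by $\min\{\theta,\theta_c\}$. For $\beta>2$, this is a strict improvement for every $\theta\in(0,1)$, and it is exact to leading order.
\end{remark}

\begin{remark}
Under the assumptions of Theorem \ref{main}, every $\theta\ge\theta_c$ is optimal to leading order among all row sequences, including those chosen with knowledge of $x_\star$. For $\theta=1/2$, the critical size is $m=n^{2+o(1)}$. When $\beta>2$, the GRK method needs $2(1-1/\beta)+o(1)$ times as many iterations as the GK method. When $3/2<\beta\le2$, the variant with $\chi=0$ matches the GK method.
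\end{remark}

\section{Relation to experimental results}\label{sec4}
We report no new experiments. In \cite[Table 1]{LZ}, where $n=50$, the ratio of the iteration counts of the GRK and GK methods increases from $1.15$ to $1.39$ as $m$ increases from $1000$ to $5000$. This trend agrees with Theorem \ref{main}, which shows that the near equality of the two counts fails for sufficiently tall systems. The comparison is only qualitative: the counts in that table are comparable to $n$, whereas our limit has $\IT=o(n)$.

Two ranges of $\beta$ remain open. For $\chi=1$ and $3/2<\beta\le2$, we have proved the formula for the auxiliary iteration, but the fluctuations of $\mu_k$ are too large for our coupling. For $1<\beta\le3/2$, our bound on repeated selections is too large for them to be treated as exceptional steps. We expect the same formula in both ranges, but have not proved it for $\theta<1$.

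\end{document}
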